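# Directed survivable networks, additive integrality gaps and the parsimonious property

Claude

*Autonomous unpublished manuscript*

The parsimonious property of Goemans and Bertsimas says that, under the triangle inequality, forcing every vertex to have the least possible degree leaves the linear programming bound for survivable network design unchanged. We strengthen it to a statement about integral networks and extend it to asymmetric costs, for networks with equal in- and out-degrees. With n terminals, there is an integral network with the least possible degrees whose cost exceeds the bound by at most the cost of O(log n) traveling salesman tours, however large the requirements are. In the undirected case we assume that the prescribed degrees differ from 1 and have an even sum. For asymmetric costs, this gives a deterministic heuristic with worst-case ratio 1 + O((log n)/k) whenever the pairs with requirement at least k connect all terminals. This error term cannot be replaced by o(1/k) in a comparison with the linear programming bound.

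*Key words:* Network design, LP relaxations, asymmetric costs, splitting-off, worst-case analysis.

## 1. Introduction

In the survivable network design problem, one buys copies of edges at minimum cost so that every pair i, j of vertices is joined by r_ij edge-disjoint paths. Vertex i then needs degree at least r(i) = max_j r_ij, and a solution is *parsimonious* at i if equality holds. Goemans and Bertsimas [7] prove that, for costs satisfying the triangle inequality, imposing parsimony does not change the value of the linear programming (LP) relaxation.

Their theorem concerns fractional solutions and symmetric costs. Here we ask what a parsimonious *integral* network costs, and we allow the two directions of a link to have different prices. In the directed version the network must be balanced, that is, every vertex must have equal in- and out-degree. With unit requirements, this is the asymmetric traveling salesman problem.

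At the level of the LP, the property has been extended to other cut requirements by Bertsimas and Teo [1] and by Király [15]. For integral undirected networks, Jain [12] obtains twice the LP bound for all requirements. Degree constraints with metric costs are treated by Fukunaga and Nagamochi [5] and by Chan et al. [2], with constant factors above 2. Factors close to 1 are known for a uniform undirected requirement k. Karger [13] obtains 1 + O(√((log n)/k)) for k ≥ log n, and Hershkowitz et al. [10] obtain 1 + O(1/k). Kumar and Swamy [16] and Nutov [18] reduce the latter to 1 + 2/k for even k and 1 + 3/k for odd k. For asymmetric costs, Svensson et al. [19] and Traub and Vygen [20] give constant factors for unit requirements.

Our main result is that integrality and parsimony together cost at most O(log n) tours through the n terminals. The requirements may differ from pair to pair, and the error does not depend on their size. Multiplying them by a large integer therefore recovers the theorem of [7]. More generally, the tour may be replaced by m disjoint circuits that keep every pair with a positive requirement together, and O(m + log n) copies of these circuits then suffice.

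For asymmetric costs we deduce a ratio of 1 + O((log n)/k) when the pairs with requirement at least k connect all terminals. This is close to 1 only if k is large compared with log n. For uniform undirected requirements without degree constraints, the bounds of [10, 16, 18] remain stronger.

The proof alternates between grouping the ends of fractional arcs and passing to a vertex of a smaller LP. This scheme is modeled on the bin packing algorithm of Karmarkar and Karp [14]. The uncrossing argument is Jain's [12], and the splitting theorems are those of Mader [17], Frank [3] and Jackson [11]. Our contribution is to group the ends along a fixed circuit. A constant number of copies of the circuit then pays for the effect of one grouping on all cuts and all balance equations.

Section 2 states and proves the main theorem. Section 3 derives the fractional property and a lower bound. Section 4 deals with computation, and Section 5 with worst-case ratios. Two lemmas are proved in the appendices.

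## 2. The additive parsimonious property

Let V be a finite set, with nonnegative rational costs satisfying c_ik ≤ c_ij + c_jk. Let r_ij = r_ji be nonnegative integers, not all zero. Put

f(S) = max{r_ij : i ∈ S, j ∉ S},  f(∅) = f(V) = 0.

A vertex i is a *terminal* if r(i) > 0. We write R for the set of terminals and n = |R|.

In the *undirected version* the costs are symmetric, and for D ⊆ V the relaxation is

$$
Z_D(r)=\min\{c\cdot x:\ x\ge 0,\ \ x(\delta(S))\ge f(S)\ \ (S\subseteq V),\ \ x(\delta(i))=r(i)\ \ (i\in D)\}.
$$

In the *directed version* x is indexed by the arcs of the complete digraph. It is *balanced* if x(δ⁺(i)) = x(δ⁻(i)) for all i. The relaxation is

$$
Z_D(r)=\min\{c\cdot x:\ x\ge 0 \text{ balanced},\ \ x(\delta^+(S))\ge f(S)\ \ (S\subseteq V),\ \ x(\delta^+(i))=r(i)\ \ (i\in D)\}.
$$

In both versions, IZ_D(r) is the optimal value when x is also required to be integral. Edges and arcs may be used repeatedly.

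A *circuit cover* is a family of vertex-disjoint directed circuits whose vertex sets partition R, such that i and j lie on the same circuit whenever r_ij > 0. Circuits of length two are allowed. A single tour through R is always a circuit cover. We identify a cover T with its incidence vector and write c(T) for its cost.

**Theorem 1 (the additive parsimonious property).** *Let T be a circuit cover with m circuits. In the directed version, for every D ⊆ V,*

$$
Z_\emptyset(r)\ \le\ IZ_D(r)\ \le\ Z_\emptyset(r)+\bigl(18\lceil\log_2 n\rceil+3m+3\bigr)\,c(T). \tag{1}
$$

*In the undirected version, (1) holds for D = ∅. It holds for every D if no r(i) equals 1 and the sum of the r(i) on each circuit of T is even.*

The proof rests on four lemmas. To *split off* a vertex v is to pair its incident edges, replace each pair (a,v), (v,b) by (a,b), and delete v and any loops. By the triangle inequality, this does not increase the cost. Let λ(a,b) be the maximum number of edge-disjoint, or arc-disjoint, paths from a to b.

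**Lemma 2.** *A vertex v can be split off without changing λ(a,b) for any a, b ≠ v in each of the following cases.*

1. *The network is an undirected multigraph, v has even degree, and no bridge is incident with v* (Mader [17]; see [4]).
2. *The network is a balanced directed multigraph* (Frank [3], Jackson [11]).

The next lemma uses the device, found in [7], of attaching a copy to the vertex being split.

**Lemma 3.** *Let z be an integral solution for D = ∅ that uses only terminals. In the undirected version, suppose also that z has no bridge and that every terminal i has r(i) ≥ 2 and degree congruent to r(i) modulo 2. Then IZ_V(r) ≤ c·z.*

**Proof.** Take a terminal v and add a copy v′ at the same location. Join the two by r(v) edges of cost zero, or by r(v) such arcs in each direction. For j ≠ v, v′,

λ(v′,j) = min(r(v), λ(v,j)) ≥ r_vj.

The hypotheses allow us to split off v by Lemma 2. Rename v′ as v. The new network is feasible and no more expensive. The degree of v, or its out-degree, is at most r(v), and no other degree has increased. In the undirected version all degree parities are preserved. No bridge appears, because no pair has λ = 1.

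Treat every terminal in this way. All degrees are then at most the required ones, and feasibility forces equality. □

For an arc vector w, let d_w(S) = w(δ⁺(S)) + w(δ⁻(S)). A real set function g is *skew-supermodular* if, for all X and Y,

g(X) + g(Y) ≤ max{g(X∩Y) + g(X∪Y), g(X∖Y) + g(Y∖X)}.

The function f is skew-supermodular. If g is skew-supermodular and w ≥ 0, then so is g − d_w. Both facts are standard [12].

**Lemma 4.** *Let g be skew-supermodular. Let F be a family of arcs, possibly with loops and parallel arcs, whose ends lie in a set of p ≥ 1 vertices. Consider the polyhedron of vectors y ≥ 0 on F that satisfy d_y ≥ g and have a prescribed net outflow at every vertex, with or without the bounds y ≤ 1. At any vertex of this polyhedron, at most 3(p − 1) coordinates lie strictly between their bounds.*

This is the usual uncrossing count, used for asymmetric tours in [6]. We prove it in Appendix 1. The central step is the following lemma, proved in Appendix 2.

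**Lemma 5.** *Let T be a circuit cover with m circuits, and let g be skew-supermodular on the subsets of R. Let w ≥ 0 be an arc vector on R with d_w ≥ g and with N fractional coordinates. There are a vector w′ with ⌊w⌋ ≤ w′ ≤ ⌈w⌉ and a vector s supported on T, with entries in [−6, 6], such that*

1. *w′ has at most N/2 + 3m fractional coordinates;*
2. *w′ + s − w is balanced and has cost at most zero;*
3. *d_{w′} ≥ g − 12 d_T.*

**Proof of Theorem 1.** The first inequality is immediate. Put g = 2f in the directed version and g = f in the undirected version. Consider the program on the terminals

$$
\min\{c\cdot x:\ x\ge0 \text{ a balanced arc vector on } R,\ \ d_x(S)\ge g(S)\ \ (S\subseteq R)\}. \tag{2}
$$

Its value is at most Z_∅(r). To see this, take a rational optimal solution for Z_∅(r). In the undirected version, divide the value of each edge equally between its two directions. Clear denominators, split off the nonterminals by part 2 of Lemma 2, and scale back. The maximum flow between any two terminals is unchanged, so the result is feasible for (2).

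Let x be an optimal vertex of (2). By Lemma 4 it has at most 3n nonzero coordinates.

Set t = ⌈log₂ n⌉ and apply Lemma 5 t times, starting from x. After j applications, the next one is made with the skew-supermodular function g − 12j d_T. Let w be the last vector obtained, and let s be the sum of the t correction vectors. Then w + s is balanced, and

$$
c\cdot(w+s)\le Z_\emptyset(r),\qquad s\ge -6t\,T,\qquad d_w\ge g-12t\,d_T. \tag{3}
$$

The number of fractional coordinates of w is at most 3n/2^t + 6m ≤ 6m + 3.

Regard the arcs carrying s as separate parallel arcs. Then (w,s) is a circulation, with negative values allowed on these arcs. By the integrality of minimum cost circulations, we can round every coordinate up or down to obtain an integral circulation (w\*, s\*) of no greater cost. Define

z = w\* + s\* + (18t + 3m + 2) T.

This vector is integral and balanced. Since s\* ≥ −6t T,

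z ≥ w\* + (12t + 3m + 2) T ≥ 0.

If g(S) > 0, then S separates two vertices of one circuit, so d_T(S) ≥ 2. By (3),

d_z(S) ≥ d_w(S) − (6m + 3) + 12t d_T(S) + 2(3m + 2) ≥ g(S).

Hence d_z ≥ g, and

$$
c\cdot z\le Z_\emptyset(r)+(18t+3m+2)\,c(T). \tag{4}
$$

In the directed version, z(δ⁺(S)) = d_z(S)/2 ≥ f(S). Lemma 3 gives (1) for D = V, and hence for every D.

In the undirected version, ignore the directions of z. The resulting multigraph is feasible, which proves (1) for D = ∅. All its degrees are even, so it has no bridge.

Now assume the two extra conditions. On each circuit of T, pair off consecutively the vertices with odd r(i), and add one copy of the segment joining each pair. This costs at most c(T) and gives every vertex i a degree of the same parity as r(i). The added edges are parallel to edges of z, so there is still no bridge. Lemma 3 and (4) complete the proof. □

## 3. Structural consequences

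The error term in (1) is unchanged when r is multiplied by an integer. This is why Theorem 1 contains the fractional property.

**Corollary 6.** *In both versions, Z_D(r) = Z_∅(r) for all r and D.*

**Proof.** Fix a tour T through R. For every even integer M > 0, the requirements Mr meet the conditions of Theorem 1. Therefore

Z_∅(r) ≤ Z_D(r) ≤ IZ_D(Mr)/M ≤ Z_∅(r) + (18⌈log₂ n⌉ + 6) c(T)/M.

Let M tend to infinity. □

The undirected statement is Theorem 1 of [7]. The directed statement also follows directly from the theorem of Frank and Jackson.

We next show that an error proportional to the cost of one tour is unavoidable, even for large uniform requirements.

**Theorem 7.** *For every odd k and every ℓ ≥ 3, there is a directed instance with all r_ij = k and a tour of cost at most 4ℓ such that*

Z_∅(r) ≤ 3kℓ  *and*  IZ_∅(r) ≥ 3kℓ + ℓ − 2.

**Proof.** Let G consist of three internally disjoint paths between two vertices, each path having ℓ edges. Let c be distance in G. Walking out and back twice gives a tour of cost at most 4ℓ. Since G is 2-edge-connected, the value k/2 on both directions of every edge is feasible, and it costs 3kℓ.

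Take an integral solution, replace its arcs by shortest paths of G, and ignore directions. We obtain multiplicities on the edges of G for which all degrees are even and all nontrivial cuts have value at least 2k.

Any two edges of the same path form a cut, so their multiplicities sum to at least 2k. Each path therefore costs at least kℓ.

The multiplicities along a path have a common parity. The degree of an end vertex is even, so on some path they are all even. Let a be the smallest multiplicity on that path. If a ≥ k + 1, the path costs at least (k + 1)ℓ. Otherwise a ≤ k − 1, and it costs at least

a + (ℓ − 1)(2k − a) ≥ (k + 1)ℓ − 2.

Adding the costs of the three paths proves the claim. □

As ℓ grows, this gives a gap approaching a quarter of a tour and a ratio approaching 1 + 1/(3k).

## 4. Algorithmic implications

**Theorem 8.** *Given T, a network satisfying the upper bound of Theorem 1, under the conditions stated there, can be found in deterministic polynomial time. The requirements may be given in binary.*

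**Proof.** We solve (2), at most ⌈log₂ n⌉ programs of the form (6) in Appendix 2, and one circulation problem.

In (2) and (6), the cut constraints say that a network with nonnegative capacities covers f or 2f. They can be separated by one minimum cut computation per pair of terminals. Optimal vertices can therefore be found in polynomial time [9]. The constraint matrices have entries 0 and ±1, so each round adds only polynomially many bits to a common denominator.

To split off a vertex in Lemma 3, go through the pairs of its neighbors. For each pair, split the largest number of copies that preserves λ among the other vertices. Binary search and maximum flow computations find this number. Splitting never increases connectivity, so no pair has to be reconsidered. By Lemma 2, some pair can be split as long as the vertex has an incident edge. Hence none remains at the end. □

## 5. The heuristics and their worst-case analyses

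Let k be the smallest positive requirement. The *requirement graph* has vertex set R and an edge for every pair with r_ij > 0. Let q be its number of components. For connectivity types, where r_ij = min(r_i, r_j), we have q = 1.

**Circuit heuristic.**

*Step 1.* Compute a circuit cover T.

*Step 2.* Apply Theorem 8 to T.

Step 1 uses two known polynomial algorithms.

- For asymmetric costs with the triangle inequality, Traub and Vygen [20] find a tour of cost at most 22 + ε times the value of the subtour relaxation. We use the factor 23.
- For symmetric costs, Goemans and Williamson [8] find a forest connecting given pairs of cost at most twice the value of the cut relaxation.

**Theorem 9.** *Put L = 18⌈log₂ n⌉ + 3q + 3.*

1. *In the directed version, the circuit heuristic finds a network that is parsimonious at every vertex and costs at most (1 + 23qL/k) Z_∅(r).*
2. *In the undirected version, it finds a feasible network of cost at most (1 + 4L/k) Z_∅(r). The network can be made parsimonious at every vertex if k ≥ 2 and the sum of the r(i) on each component of the requirement graph is even.*

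**Proof.** Let x be optimal for Z_∅(r), and let C be a component of the requirement graph. Every set that separates two vertices of C has f(S) ≥ k. Thus x/k satisfies unit requirements within every component.

In the directed version, Corollary 6 shows that the subtour relaxation on C has value at most Z_∅(r)/k. One tour per component gives a cover with q circuits and cost at most 23q Z_∅(r)/k.

In the undirected version, we find a forest of cost at most 2Z_∅(r)/k that connects the vertices of each component. Doubling its trees and taking shortcuts gives a cover with at most q circuits and cost at most 4Z_∅(r)/k. Each circuit spans a union of components, so it inherits the parity condition.

In both cases Theorem 8 gives the stated bound. □

For q = 1 the ratio is 1 + O((log n)/k). The same proof applies whenever the pairs with r_ij ≥ k connect R, even if other pairs have smaller positive requirements. By Theorem 7, only the factor log n in the error term could be removed.

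For arbitrary connectivity types, the small types can be served by nested tours. This is the layering used in the tree heuristic of [7].

**Corollary 10.** *In the directed version with r_ij = min(r_i, r_j), a network that is parsimonious at every vertex and costs at most*

(553 + 23⌈log₂⌈log₂ n⌉⌉) Z_∅(r)

*can be found in polynomial time.*

**Proof.** Put t = ⌈log₂ n⌉ and h = ⌈log₂ t⌉. Let V_j be the set of vertices of type at least 2^j. Sets with fewer than two vertices are ignored.

Theorem 9 satisfies all requirements within V_h at cost at most

(1 + 23(18t + 6)/t) Z_∅(r) ≤ 553 Z_∅(r).

For 0 ≤ j < h, add 2^j copies of a tour through V_j. As in the proof of Theorem 9, the subtour relaxation on V_j has value at most Z_∅(r)/2^j. The copies for each j therefore cost at most 23 Z_∅(r).

A pair whose requirement lies in [2^j, 2^{j+1}), with j < h, receives 1 + 2 + ⋯ + 2^j = 2^{j+1} − 1 arc-disjoint paths. The union is thus feasible, and Lemma 3 makes it parsimonious. □

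## 6. Concluding remarks and extensions

The rounding that leads to (4) uses only the skew-supermodularity of g and the fact that T crosses every set with g(S) > 0. The triangle inequality is needed only to remove nonterminals and to reduce degrees. Outside T, the rounding moves each coordinate to an adjacent integer.

Two questions are left open. We do not know whether a constant number of tours suffices in Theorem 1 when m = 1, as Theorem 7 would permit. We also do not know whether the term 3m is necessary.

## Appendix 1: Proof of Lemma 4

Let y be a vertex, and call S *tight* if d_y(S) = g(S). Let χ_S be the incidence vector, on the support of y, of the arcs with exactly one end in S.

Let X and Y be tight. We have

χ_X + χ_Y ≥ χ_{X∩Y} + χ_{X∪Y}  and  χ_X + χ_Y ≥ χ_{X∖Y} + χ_{Y∖X}.

Choose the pair of sets for which the skew-supermodular inequality holds, and take the inner product with y. Feasibility forces both sets of that pair to be tight. Since y is positive on its support, the corresponding vector inequality is an equation.

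Say that two sets *overlap* if they intersect and neither contains the other. Let 𝓛 be a maximal family of tight sets of which no two overlap. We claim that the vectors χ_X, X ∈ 𝓛, span χ_S for every tight S.

Otherwise, choose a counterexample S that overlaps the fewest members of 𝓛. By maximality it overlaps some X ∈ 𝓛. A member of 𝓛 that overlaps one of S∩X, S∪X, S∖X, X∖S also overlaps S, while X overlaps none of these four sets. Each of the four thus overlaps fewer members than S does. The equation above now places χ_S in the span, a contradiction.

The vector χ_X depends only on the intersection of X with the given p vertices. A laminar family on p points has at most 2p − 2 nonempty proper members. The tight cut constraints therefore have rank at most 2p − 2 on the support of y. The outflow equations have rank at most p − 1. At a vertex, these constraints determine the coordinates that lie strictly between their bounds, so there are at most 3(p − 1) such coordinates. □

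## Appendix 2: Proof of Lemma 5

If N = 0, take w′ = w and s = 0. Otherwise write w = h + y⁰, where h = ⌊w⌋, and let F be the set of the N fractional arcs.

**Grouping the ends.** Delete one arc from each circuit of T, leaving m directed paths. The arcs of F have 2N ends. On each path, list the ends located on it in path order, breaking ties arbitrarily. Divide the list into consecutive blocks of 13, the last block possibly shorter.

In each block, choose an end with at most six ends of the block before it and at most six after it. *Move* all ends of the block to the vertex of the chosen end. An arc e = (u,v) of F becomes an arc ē = (ū,v̄), possibly a loop. The moved arcs have their ends in a set of

p ≤ 2N/13 + m

vertices.

Each arc of T is passed by at most six moving ends. Indeed, at most one block has ends on both sides of the arc, and only those on the side opposite to the chosen end pass it.

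For y ∈ [0,1]^F, let d̄_y be the cut function obtained by placing the value y_e on ē. If exactly one of e and ē crosses a set S, then an end of e has passed an arc of T that crosses S. Consequently

$$
|d_y(S)-\bar d_y(S)|\le 6\,d_T(S)\qquad\text{for all } S\subseteq R. \tag{5}
$$

**The smaller program.** For vertices a and b on one path, let π(a,b) be the signed unit flow from a to b along that path. It equals +1 on arcs traversed forward and −1 on arcs traversed backward. For e = (u,v) ∈ F, put

σ_e = π(ū,u) + π(v,v̄)  and  c̄_e = c_e + c·σ_e.

One unit on e, together with σ_e, is a signed unit flow from ū to v̄ of cost c̄_e. Consider

$$
\begin{aligned}
\min\ \ & \textstyle\sum_{e\in F}\bar c_e\,y_e\\
\text{subject to}\ \ & \bar d_y(S)\ge g(S)-d_h(S)-6\,d_T(S),\qquad S\subseteq R,\\
& y-y^0 \text{ is balanced on the moved arcs},\\
& 0\le y\le 1 .
\end{aligned}\tag{6}
$$

By (5) and d_w ≥ g, the vector y⁰ is feasible. Let y be an optimal vertex, and define

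w′ = h + y  and  s = Σ_{e∈F} (y_e − y⁰_e) σ_e.

**Verification.** Clearly ⌊w⌋ ≤ w′ ≤ ⌈w⌉. At most six ends pass any arc of T, and |y_e − y⁰_e| ≤ 1. Hence the entries of s lie in [−6, 6].

The right-hand side of the cut constraints in (6) is skew-supermodular. By Lemma 4, y has at most 3(p − 1) ≤ N/2 + 3m fractional coordinates. This proves statement 1.

The vector w′ + s − w is the sum over e ∈ F of y_e − y⁰_e times a signed unit flow from ū to v̄. It is balanced by the second constraint of (6). Its cost is Σ c̄_e (y_e − y⁰_e), which is at most zero because y is optimal. This proves statement 2.

Finally, (5) and (6) give

d_{w′} = d_h + d_y ≥ d_h + d̄_y − 6 d_T ≥ g − 12 d_T,

which is statement 3. □

## References

[1] D. Bertsimas and C. Teo, "The parsimonious property of cut covering problems and its applications," *Operations Research Letters* 21 (1997) 123–132.

[2] Y.H. Chan, W.S. Fung, L.C. Lau and C.K. Yung, "Degree bounded network design with metric costs," *SIAM Journal on Computing* 40 (2011) 953–980.

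[3] A. Frank, "On connectivity properties of Eulerian digraphs," *Annals of Discrete Mathematics* 41 (1989) 179–194.

[4] A. Frank, "On a theorem of Mader," *Discrete Mathematics* 101 (1992) 49–57.

[5] T. Fukunaga and H. Nagamochi, "Network design with edge-connectivity and degree constraints," *Theory of Computing Systems* 45 (2009) 512–532.

[6] M.X. Goemans, "Minimum bounded degree spanning trees," in: *Proceedings of the 47th IEEE Symposium on Foundations of Computer Science* (2006) pp. 273–282.

[7] M.X. Goemans and D.J. Bertsimas, "Survivable networks, linear programming relaxations and the parsimonious property," *Mathematical Programming* 60 (1993) 145–166.

[8] M.X. Goemans and D.P. Williamson, "A general approximation technique for constrained forest problems," *SIAM Journal on Computing* 24 (1995) 296–317.

[9] M. Grötschel, L. Lovász and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization* (Springer, Berlin, 1988).

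[10] D.E. Hershkowitz, N. Klein and R. Zenklusen, "Ghost value augmentation for k-edge-connectivity," in: *Proceedings of the 56th ACM Symposium on Theory of Computing* (2024); arXiv:2311.09941.

[11] B. Jackson, "Some remarks on arc-connectivity, vertex splitting, and orientation in graphs and digraphs," *Journal of Graph Theory* 12 (1988) 429–436.

[12] K. Jain, "A factor 2 approximation algorithm for the generalized Steiner network problem," *Combinatorica* 21 (2001) 39–60.

[13] D.R. Karger, "Random sampling in cut, flow, and network design problems," *Mathematics of Operations Research* 24 (1999) 383–413.

[14] N. Karmarkar and R.M. Karp, "An efficient approximation scheme for the one-dimensional bin-packing problem," in: *Proceedings of the 23rd IEEE Symposium on Foundations of Computer Science* (1982) pp. 312–320.

[15] T. Király, "Applications of Eulerian splitting-off," Technical Report, Egerváry Research Group (Budapest, 2007).

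[16] N. Kumar and C. Swamy, "Almost tight additive guarantees for k-edge-connectivity," arXiv:2506.20906 (2025).

[17] W. Mader, "A reduction method for edge-connectivity in graphs," *Annals of Discrete Mathematics* 3 (1978) 145–164.

[18] Z. Nutov, "Improved bicriteria approximation for k-edge-connectivity," arXiv:2507.10125 (2025).

[19] O. Svensson, J. Tarnawski and L.A. Végh, "A constant-factor approximation algorithm for the asymmetric traveling salesman problem," *Journal of the ACM* 67 (2020), Article 37.

[20] V. Traub and J. Vygen, "An improved approximation algorithm for the asymmetric traveling salesman problem," *SIAM Journal on Computing* 51 (2022) 139–173.
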